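# Tight Data Movement Complexity for Exact Short-Context Transformers and Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Data movement complexity (DMC) charges each reuse of a datum the square root of its LRU stack distance. Ding et al. derived a DMC of $\sim 2nld^3$ for the forward pass of a transformer with $n$ layers, dimension $d$ and $l\ll d$ tokens.

This paper determines the optimum up to constant factors. For $l=O(d)$ and feed-forward width between $d$ and $O(d)$, it is $\Theta(nld^2\log(2+d/l))$. The lower bound covers every exact program built from sign tests and twice continuously differentiable operations on at most two reals. Weights are inputs, and first accesses are free. For longer contexts the optimum is $\Theta(nl^2d)$ among programs that compute the attention scores. The same method shows that exact convolution of an $n\times n$ image with a $k\times k$ kernel has optimal DMC $\Theta(n^2k\log(n/k))$ for $2\le k\le n/3$.

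## 1 Introduction

Much of the cost of running a neural network comes from moving weights and activations through memory. *Data movement complexity* expresses this cost as one formula for a whole memory hierarchy [2]. Ding et al. [1] applied it to machine learning. Their forward-pass theorem gives $\sim 2nld^3$ for a transformer with $n$ layers, dimension $d$ and $l\ll d$ tokens.

That formula describes one program. Another program could reorder the work, fuse layers, recompute values or use fast matrix multiplication. The I/O lower bounds for matrix products and attention [3, 9] do not say how much it could save. They prescribe some of the intermediate values, and they count first accesses, which DMC leaves free.

We bound DMC from below using only the function being computed, and we give matching programs. All results concern exact programs in the real-number model of Section 2, with transformer feed-forward width between $d$ and $O(d)$. The contributions are:

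- **Transformers with $l=O(d)$.** The optimal DMC is $\Theta(nld^2\log(2+d/l))$, for any number of layers and heads. This includes the whole regime of [1] and lowers its cost by a factor of order $d/\log(2+d/l)$.
- **Transformers with $l\ge d$.** The same program costs $O(nl^2d)$. This is optimal among programs that compute the attention scores, by whatever method.
- **Convolution.** For an $n\times n$ image and a $k\times k$ kernel with $2\le k\le n/3$, the optimal DMC is $\Theta(n^2k\log(n/k))$. The cost in [1] is $\sim(2\sqrt2k^3n^2+k^{1.5}n^{2.5})$.

The programs combine known recursions. The main novelty is in the lower bounds, which show that even the logarithms are necessary.

## 2 Background

A memory cell holds one real number. The inputs, including all weights, start in distinct cells, and other cells start at zero. An instruction does one of two things:

- It reads at most two cells and writes into one cell a $C^2$ function of their values. The function is arbitrary and has an open domain.
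- It reads one cell and branches on its sign.

Reads and writes are both accesses, so an instruction makes at most three accesses. For each problem size, a *program* is a finite tree of instructions. Each path writes the outputs into distinct designated cells. The program is *exact* if it is defined and correct on every real input.

**Definition 1 (Reuse).** A reuse is a pair of consecutive accesses to one cell. Its distance $\rho$ is the number of distinct cells accessed from the first to the second, inclusive.

**Definition 2 (Data Movement Complexity [1, 2]).** The DMC of an execution is the sum of $\sqrt\rho$ over its reuses. The DMC of a program is the maximum over its inputs.

Every nonempty open set of inputs contains a nonempty open set $U$ on which the program follows one path. Indeed, each tested value is continuous. Either it vanishes on the current open set, or it has a constant nonzero sign on a smaller one. We call such a path a *run*, and we prove lower bounds for runs.

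A real analytic function on $\mathbb R^N$ that is nonzero somewhere cannot vanish on a nonempty open set. So if an analytic matrix has rank at least $m$ at any point, it has rank at least $m$ at some point of $U$.

The model is sequential. It does not cover approximation or access to the bits of a number. We determine orders of growth but not leading coefficients. Logarithms have base two.

## 3 Data Movement Complexity Analyses

We begin with three general lemmas, apply them to transformers and convolution, and then discuss the results. A lemma without a separate proof records what the preceding text proves.

### 3.1 Reuses Between Intervals

An *interval* $T$ is a block of consecutive instructions. Its *footprint* $w(T)$ is the number of cells it accesses, and $D(T)$ is the cost of the reuses contained in it. Let $\mathrm{in}(T)$ count the reuses that start before $T$ and end in it. Let $\mathrm{out}(T)$ count those that start in $T$ and end after it.

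Given a partition into intervals, a reuse is *crossing* if its ends lie in different intervals. The sum of $\mathrm{in}(T)+\mathrm{out}(T)$ over a partition of a run is twice the number of crossing reuses.

***Composition.*** Divide $T$ into parts. A cell accessed in $m$ parts has $m-1$ crossing reuses, each of distance at most $w(T)$. Also, an interval with $t$ accesses has at most $t$ reuses, each of distance at most $t$.

**Lemma 1 (Composition).** If $T$ is divided into $T_1,\dots,T_q$, then
$$D(T)\le\sum_iD(T_i)+\Big(\sum_iw(T_i)-w(T)\Big)\sqrt{w(T)}.$$
An interval with $t$ accesses costs at most $t^{3/2}$.

***First Accesses as a Clock.*** Mark some of the input cells. A partition of a run is *$\Delta$-fine* if each interval contains the first accesses of at most $\Delta^2$ marked cells. For an integer $\Delta\ge2$, let $x(\Delta)$ be the least number of crossing reuses in a $\Delta$-fine partition.

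Stamp each instruction with the number $t$ of marked cells accessed before it. Put $s=\Delta^2-2\ge\Delta^2/2$. Choose $\theta$ uniformly from $\{0,\dots,s-1\}$ and group the instructions by $\lfloor(t+\theta)/s\rfloor$. Each group first accesses at most $(s-1)+3=\Delta^2$ marked cells, so this partition is $\Delta$-fine.

Consider a reuse of distance $\rho$ whose stamps differ by $\gamma$. At least $\gamma-2$ marked cells are first accessed within its span. Since $\rho\ge1$, this gives $\gamma\le3\rho$. The reuse is crossing with probability $\min(1,\gamma/s)\le\min(1,6\rho/\Delta^2)$. Hence
$$\Delta\,x(\Delta)\le\sum_{\text{reuses}}\min(\Delta,6\rho/\Delta).$$
Sum over the powers of two. For each reuse, the two geometric series on either side of $\sqrt{6\rho}$ total at most $4\sqrt{6\rho}<10\sqrt\rho$.

**Lemma 2 (Summing over Scales).** The DMC of a run is at least
$$\frac1{10}\sum_{\Delta=2,4,8,\dots}\Delta\,x(\Delta).$$

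***Ranks.*** The next lemma bounds crossing reuses by derivatives. Part (b) adapts Abelson's mixed-Hessian argument [4].

**Lemma 3 (Ranks Across an Interval).** Let $u$ be the inputs first accessed in $T$, and $v$ the other inputs. Let $Y$ be any list of outputs. Split it into $Y'$, whose cells are last accessed in $T$, and the rest $Y''$. The following hold throughout $U$.

(a) $\operatorname{rank}\partial Y'/\partial v\le\mathrm{in}(T)$ and $\operatorname{rank}\partial Y''/\partial u\le\mathrm{out}(T)$.

(b) At every $\Lambda$, the Jacobian of $\nabla_u\langle\Lambda,Y\rangle$ with respect to $(v,\Lambda)$ has rank at most $\mathrm{in}(T)+\mathrm{out}(T)+|Y'|$.

(c) The values written in $T$ have a Jacobian, with respect to all inputs, of rank at most $\mathrm{in}(T)+|u|$.

*Proof.* Let $z$ be the contents, at the start of $T$, of the $\mathrm{in}(T)$ cells accessed both before and during $T$. It depends only on $v$. Every value written in $T$ is a $C^2$ function of $(u,z)$. This proves (c) and the first half of (a).

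Let $y$ be the contents, at the end of $T$, of the $\mathrm{out}(T)$ cells accessed both during and after $T$. At that moment, every cell untouched by $T$ holds a function of $v$. So $Y''$ is a $C^2$ function of $(v,y)$, which proves the rest of (a).

Write $(y,Y')=g(u,z)$ and $Y=G(v,g)$. The chain rule gives
$$\nabla_u\langle\Lambda,Y\rangle=g_u(u,z)^{\mathsf T}\mu,\qquad\mu=G_g^{\mathsf T}\Lambda.$$
For fixed $u$, this depends on $(v,\Lambda)$ only through $(z,\mu)$. That vector has $\mathrm{in}(T)+\mathrm{out}(T)+|Y'|$ coordinates, which proves (b). ∎

### 3.2 Transformer

***Algorithm Setup.*** We use the decoder analyzed in [1]. Its input $X\in\mathbb R^{l\times d}$ holds the embedded, position-encoded tokens.

```
for t = 1, ..., n:
    X ← norm(X + mmha(X))
    X ← norm(X + mha(X))
    X ← norm(X + σ(X A_t + bias) B_t + bias)
Y ← softmax(X W)
```

The matrices $A_t$, $B_t$ and $W$ have sizes $d\times f$, $f\times d$ and $d\times d$. We assume $d\ge16$ and $d\le f=O(d)$. The activation $\sigma$ is either ReLU or a real analytic function on $\mathbb R$ with $\sigma(0)=0\ne\sigma'(0)$, such as GELU.

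An attention sublayer has $h$ heads of dimension $k=d/h$. Head $g$ computes
$$\operatorname{softmax}(QK^{\mathsf T}/\sqrt k+\text{mask})\,V,\qquad Q=XW_Q^g,\quad K=XW_K^g,\quad V=XW_V^g.$$
The heads are concatenated and multiplied by $W_O$. The mask is causal in mmha and absent in mha.

Let $P=I-\mathbf 1\mathbf 1^{\mathsf T}/d$. For a fixed $\varepsilon>0$, normalization maps a row $x$ to $xP/\sqrt{\varepsilon+\|xP\|^2/d}$ and then applies coordinatewise gains and biases.

Each sublayer has its own parameters, all of which are inputs. There are $N=O(nd^2+ld)$ inputs in total. We write $L=\log(2+d/l)$.

***Matrix Products.*** Pad all dimensions with zeros to powers of two, giving each weight matrix its own padding cells. For a square product of order $b$, use Strassen's algorithm [5], with one set of buffers per recursion depth. The footprint is $O(b^2)$. A call consists of seven half-size calls and a constant number of passes with $O(b^2)$ accesses. Lemma 1 gives $D(b)\le7D(b/2)+O(b^3)$, so $D(b)=O(b^3)$.

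Now consider $Z\leftarrow Z+XW$, where $X$ is $l\times b$ and $W$ is $b\times b$. If $b>l$, recurse on the four quadrants of $W$, stopping at square products of order $l$ that share their buffers. Each entry of $W$ is accessed in only one quadrant. The other cells number $O(lb)$, and the footprint is $O(b^2)$. Therefore
$$D(l,b)\le4D(l,b/2)+O(lb^2),\qquad D(l,l)=O(l^3),$$
which gives $O(lb^2\log(2b/l))$. If $b\le l$, use $l/b$ square products, for a cost of $O(lb^2+(lb)^{3/2})$.

**Lemma 4 (DMC of Matrix Products).** A square product of order $b$ can be computed with DMC $O(b^3)$ and footprint $O(b^2)$. Multiplying $l$ rows by an $O(d)\times O(d)$ weight matrix costs $O(ld^2L+(ld)^{3/2})$ and uses $O(ld)$ cells besides that matrix.

***Multi-Head Attention.*** Given $Q,K,V$, we accumulate the numerator and denominator of each output row, as in [7, 8]. A call handles $a$ queries and $a$ keys, starting from $a=l$. While $a>a_0=\min(l,k)$, it halves both sets and makes four calls.

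A leaf computes its block of $QK^{\mathsf T}$ by $k/a_0$ square products. One pass scales, exponentiates and masks the block, and updates the denominators. Padded keys are masked too. Another $k/a_0$ square products update the numerators. All leaves share their buffers.

A call has footprint $O(ak)$. By Lemmas 1 and 4, it costs $O((ak)^{3/2})$ apart from its recursive calls. This includes the leaves, since $a_0^2k\le(a_0k)^{3/2}$. One head therefore costs
$$O\Big(\sum_{a=a_0,2a_0,\dots,l}(l/a)^2(ak)^{3/2}\Big)=O\big(l^2k+(lk)^{3/2}\big).$$
Running the $h$ heads in sequence and dividing by the denominators adds $O((ld)^{3/2})$.

**Lemma 5 (DMC of Multi-Head Attention).** Given their queries, keys and values, all heads of a sublayer can be evaluated with DMC $O(l^2d+(ld)^{3/2})$ and footprint $O(ld)$.

***Small Inputs.*** We turn to lower bounds. If $\sigma$ is ReLU, choose $U$ inside the nonempty open set where all arguments of $\sigma$ are positive, and replace $\sigma$ by the identity. In every case, the outputs and intermediate values of the network now agree on $U$ with functions analytic on the whole input space. We may therefore test ranks at any convenient point.

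Set every $W_O$ and every bias to zero, every gain to one, and $W=I$. Put $X=\tau X_0$, where the rows of $X_0$ sum to zero. Near the origin,
$$\operatorname{norm}(x)=\varepsilon^{-1/2}xP+O(\|x\|^3),\qquad\operatorname{softmax}(x)=\tfrac1d\mathbf 1^{\mathsf T}+\tfrac1dxP+O(\|x\|^2).$$
Hence, for a constant $c_0>0$,
$$Y=\tfrac1d\mathbf 1\mathbf 1^{\mathsf T}+c_0\tau X_0\prod_{t=1}^n\big[(I+\sigma'(0)A_tB_t)P\big]+O(\tau^2).\tag{1}$$
If every $B_t$ is also zero, layer $t$ receives $c_t\tau X_0+O(\tau^2)$ for a constant $c_t>0$.

Each remainder is $\tau^2$ times an analytic function, so these expansions can be differentiated in the remaining variables. A derivative minor that is nonzero for the leading terms is nonzero for the true functions at small $\tau\ne0$.

***Reuses Forced by Weights.*** Let $r=\min(l,\lfloor d/8\rfloor)$. Let $Y_r$ be the first $r$ output rows, and put $F=\langle\Lambda,Y_r\rangle$ with $\Lambda\in\mathbb R^{r\times d}$. Call the weights $B_t[p,c]$ with $c<d$ *tracked*.

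A program may read its inputs in any order and may mix different layers. The next lemma therefore treats an arbitrary set of inputs.

**Lemma 6 (Transformer: Weight Rank).** Let $r\le\Delta\le d/4$. Let $S$ be a set of at most $\Delta^2$ inputs, of which $s$ are tracked. At some point of $U\times\mathbb R^{r\times d}$, the Jacobian of $\nabla_SF$ with respect to $\Lambda$ and the inputs outside $S$ has rank at least $rs/\Delta$.

*Proof.* Let $R$ be the first $r$ rows of $X_0$, and let $a_{t,p}$ be column $p$ of $A_t$. Differentiate (1) and then set every $B_t$ to zero. Up to a common nonzero factor, the leading term of $\partial F/\partial B_t[p,c]$ is
$$\phi_{t,p,c}=(Ra_{t,p})^{\mathsf T}(\Lambda P)_c,$$
where the subscript $c$ selects a column. It suffices to find $rs/\Delta$ tracked weights in $S$ whose functions $\phi$ have independent differentials in the permitted variables.

Evaluate at $R=\Lambda$, with column $c$ equal to
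$$(-1)^c\binom{d-1}{c-1}(1,c,\dots,c^{r-1})^{\mathsf T}.$$
The rows sum to zero, because the $(d-1)$st difference of a polynomial of lower degree vanishes. Thus $R$ is admissible and $\Lambda P=\Lambda$. Any $r$ columns are independent, by the Vandermonde determinant.

The *unit* $(t,p)$ consists of column $p$ of $A_t$ and row $p$ of $B_t$. Call it *heavy* if more than $\Delta$ of its weights lie in $S$, and *light* otherwise.

Suppose a light unit has $s'$ tracked weights in $S$. Select $\min(r,s')\ge rs'/\Delta$ of them. At least $d-\Delta\ge r$ entries of $a_{t,p}$ lie outside $S$, and varying these moves $Ra_{t,p}$ in every direction of $\mathbb R^r$. The selected columns of $\Lambda P$ are independent. So the unit's selected functions have independent differentials in these entries. No function of another unit depends on them.

There are at most $\Delta$ heavy units. Take the $r$ with the most tracked weights in $S$, or all of them if there are fewer than $r$. Select all their tracked weights in $S$. This is at least an $r/\Delta$ fraction of the total over heavy units. Since $R$ has rank $r$, we can choose their columns $a_{t,p}$ so that the $Ra_{t,p}$ are distinct coordinate vectors. As functions of $\Lambda$, their selected $\phi$ are then distinct entries $(\Lambda P)[i,c]$ with $c<d$. These are independent linear forms.

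We have selected at least $rs/\Delta$ weights. In a linear relation among their differentials, the entries of the light columns $a_{t,p}$ force every light coefficient to vanish. The variables $\Lambda$ then force every heavy coefficient to vanish. ∎

Mark all inputs. Every tracked weight is accessed, since Lemma 6 applied to a singleton shows that the output depends on it. Take a $\Delta$-fine partition with $\max(2,r)\le\Delta\le d/4$ and with $x$ crossing reuses.

Apply Lemmas 3(b) and 6 to each interval and add the results. There are at least $nd(d-1)$ tracked weights, and each of the $rd$ outputs is last accessed in exactly one interval. Thus
$$2x+rd\ge\frac r\Delta\,nd(d-1).$$
Since $rd\le(r/\Delta)d^2/4$, we get $2x\ge rnd^2/(2\Delta)$. The range of $\Delta$ contains at least $\lfloor\log(d/(4\max(2,r)))\rfloor\ge1$ powers of two, which is $\Omega(L)$. Lemma 2 adds their contributions.

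**Lemma 7 (Transformer: Reuses Forced by Weights).** Every exact program has a run in which
$$x(\Delta)\ge\frac{nrd^2}{4\Delta}\qquad\text{for all integers }\max(2,r)\le\Delta\le d/4.$$
Its DMC is $\Omega(nd^2\min(l,d)\,L)$.

***Reuses Forced by Scores.*** Long contexts need a second bound. A *score* is an entry $(QK^{\mathsf T})[i,j]$, with $j<i$, of a masked head. A program *forms the scores* if, in every run, each score has an instruction that writes a fixed nonzero multiple of it. How that value is obtained is unrestricted.

**Lemma 8 (Transformer: Score Rank).** Let $\kappa=\lceil k/3\rceil$ and $s=\lceil\kappa^2/2\rceil$. Any $s$ scores, taken from any heads and layers, have a Jacobian of rank at least $s/4$ at some point of $U$.

*Proof.* Use the small inputs above with every $B_t=0$. Let $g$ range over the masked heads of all layers. Up to a nonzero factor, the leading term of score $(g,i,j)$ is
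$$x_iM_gx_j^{\mathsf T},\qquad M_g=W_Q^g(W_K^g)^{\mathsf T}.$$
The rows $x_i$ of $X_0$ range over the zero-sum subspace $E$, of dimension $d-1\ge2\kappa$. Each $M_g$ can be any matrix of rank at most $k$.

View the scores as edges of a multigraph on the tokens. Call a token heavy if its degree exceeds $\kappa$, and light otherwise. There are at most $2s/(\kappa+1)\le\kappa$ heavy tokens.

Suppose at least half the edges join two heavy tokens. Choose the heavy rows $x_i$ to be independent. Choose each $W_K^g$ so that their keys are independent. Their queries can be varied arbitrarily, so these scores are independent linear forms in the $W_Q^g$. The rank is at least $s/2$.

Otherwise, at least half the edges have a light endpoint. Put each light token in a set $J$ independently with probability $1/2$. For some outcome, at least $s/4$ edges have exactly one endpoint in $J$. Keep these edges and differentiate with respect to $x_v\in E$ for $v\in J$. The resulting matrix is block diagonal.

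Fix $v\in J$. Choose the rows of its neighbors, together with one vector $y_e$ for each kept edge $e$ at $v$, to form an orthonormal family in $E$. This needs at most $2\kappa$ vectors. Set
$$M_g=\sum_{e=(g,v,j)}y_e^{\mathsf T}x_j+\sum_{e=(g,i,v)}x_i^{\mathsf T}y_e,$$
which has rank at most $\kappa\le k$. The gradient of edge $e$ in $x_v$ is now $y_e$, so the block of $v$ has full row rank.

Each block thus has a full-row-rank minor that is a nonzero polynomial in $X_0,W_Q,W_K$. The product of these minors is nonzero at some point, where the rank is at least $s/4$. ∎

Suppose a program forms the scores and $l\ge Cd$, for a sufficiently large constant $C$. The leading terms show that distinct scores are not proportional, so they are written by distinct instructions. There are $m=nhl(l-1)/2$ scores. Choose $q=\lfloor m/s\rfloor$ disjoint intervals that each write $s$ of them.

We have $qs\ge m/2$ and $N=O(nd^2+ld)$, so $N\le qs/8$ when $C$ is large. Lemmas 3(c) and 8 give
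$$\sum_T\mathrm{in}(T)\ge qs/4-N\ge qs/8.$$
Order the reuses entering $T$ by their second access. The $j$th has distance at least $j$, since its span includes accesses to the cells of the earlier ones. By convexity, the DMC is at least
$$\sum_T\tfrac23\,\mathrm{in}(T)^{3/2}\ge\tfrac23\,q(s/8)^{3/2}=\Omega(mk).$$

**Lemma 9 (Transformer: Reuses Forced by Scores).** For $l\ge Cd$, every program that forms the scores has DMC $\Omega(nl^2d)$.

***Forward Pass.*** It remains to assemble the upper bound. Concatenate the projection matrices of the heads, so that a layer has a constant number of stages. Let all layers use the same $O(ld)$ working cells.

| Part of a layer | DMC |
|---|---|
| Products with weight matrices | $O(ld^2L+(ld)^{3/2})$ |
| Attention heads | $O(l^2d+(ld)^{3/2})$ |
| Residuals, biases, activation, normalization | $O((ld)^{3/2})$ |
| Reuses between stages or from the previous layer | $O(ld\sqrt{d^2+ld})$ |

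The first three rows follow from Lemmas 4, 5 and 1. For the last row, each weight belongs to one stage, so only working cells are reused between stages. Every layer accesses all the working cells. There are thus $O(ld)$ such reuses per layer, and each lies within two consecutive layers, whose footprint is $O(d^2+ld)$.

The final product and softmax obey the same bounds. Since $(ld)^{3/2}\le ld^2+l^2d$, the total is $O(nld^2L+nl^2d)$. Lemma 7 matches this when $l\le Cd$, and Lemma 9 matches it when $l\ge Cd$. We have proved the main result.

**Theorem 1 (Optimal DMC of the Forward Pass).** For the transformer specified above, with $L=\log(2+d/l)$:

1. There is an exact program with DMC $O(nld^2L+nl^2d)$. It forms the scores and has footprint $O(nd^2+ld)$.
2. Every exact program has DMC $\Omega(nd^2\min(l,d)\,L)$. In particular, for $l=O(d)$ the optimum over all exact programs is
$$\Theta\big(nld^2\log(2+d/l)\big).$$
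3. For every $l$, the optimum over exact programs that form the scores is $\Theta(nld^2L+nl^2d)$.

### 3.3 Spatial Convolution

***Algorithm Setup.*** In this section $n$ and $k$ are the sides of the image $I$ and the kernel $K$, with $2\le k\le n/3$. Both $I$ and $K$ are inputs. The outputs are
$$R[o]=\sum_{v\in\{0,\dots,k-1\}^2}K[v]\,I[o+v],\qquad o\in\{0,\dots,n-k\}^2.$$

***Tile Reuses.*** Let $a_0$ be the power of two with $k\le a_0<2k$. An $a_0\times a_0$ output tile is part of a cyclic correlation of size $2a_0\times2a_0$. This takes three two-dimensional Fourier transforms and a pointwise product. Each transform is a product with a Fourier matrix on both sides, and hence a constant number of real square products. By Lemmas 1 and 4, a tile costs $O(k^3)$.

Pad the output side to a power of two and recurse on quadrants down to such tiles, sharing all buffers. A call of side $a$ has footprint $O(a^2)$. Its quadrants share only the kernel, the buffers and $O(ak)$ pixels. Hence $D(a)\le4D(a/2)+O(a^2k)$.

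**Lemma 10 (Convolution: Tile Reuses).** Convolution can be computed with DMC $O(n^2k\log(n/k))$.

***Boundary Reuses.*** Form a bipartite graph by joining output $o$ to pixel $p$ whenever $p-o$ is a kernel position. For any sets of outputs and pixels, the corresponding submatrix of $\partial R/\partial I$ is $J(K)=(K[p-o])$, with zeros at non-edges.

**Lemma 11 (Convolution: Rank and Covers).** If $\operatorname{rank}J(K)\le m$ for every $K$, then the edges between the two sets have a vertex cover of size at most $2m$.

*Proof.* Choose $J_0=J(K_0)$ of maximum rank $m_0\le m$. Every $J(K)$ maps $\ker J_0$ into $\operatorname{im}J_0$. Otherwise $J_0+tJ(K)$ would have larger rank for small $t\ne0$. This observation is due to Flanders [10].

The *leading position* of a nonzero vector is its lexicographically largest nonzero position. A subspace has as many leading positions as its dimension. Take the $m_0$ pixels that lead no vector in $\ker J_0$, and the $m_0$ outputs that lead some vector in $\operatorname{im}J_0$.

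Suppose $(o,p)$ is an edge and $p$ was not taken. Then $p$ leads some $x\in\ker J_0$. Let $K$ be the indicator of position $p-o$. The vector $J(K)x$ has entries $x[o'+p-o]$, where $x$ is extended by zeros, so it is led by $o$. It lies in $\operatorname{im}J_0$, so $o$ was taken. ∎

Put $b=\lfloor(k+1)/3\rfloor$ and $g=\lfloor(n-k+1)/b\rfloor$. Then $b\ge k/4$, $g\ge5$ and $gb\ge n/3$. Divide the outputs in $[0,gb)^2$ into a $g\times g$ grid of $b\times b$ blocks.

A *site* consists of one such output block and the pixel block obtained by shifting it by $(b-1,b-1)$. Since $3b-2\le k-1$, every output of a site is joined to all pixels of that site and of the next site in either coordinate. Mark the $(gb)^2$ pixels in the sites. All are accessed, since the output depends on each of them.

Fix $\max(2,b)\le\Delta\le gb/2$, and an interval $T$ that first accesses $s\le\Delta^2$ marked pixels. Call a vertex *inside* if it is a pixel first accessed in $T$ or an output last accessed in $T$, and *outside* otherwise. The rank bounds of Lemma 3(a) hold for an open set of kernels, and therefore for all kernels. By Lemma 11, the edges between inside and outside have a cover $Z$ with
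$$|Z|\le2\big(\mathrm{in}(T)+\mathrm{out}(T)\big).$$

Call a site *bad* if at least $b^2/2$ of its vertices lie in $Z$. The number $z$ of bad sites is at most $2|Z|/b^2$. In any other site, the vertices not in $Z$ form a complete bipartite graph with more than $b^2/2$ vertices on each side. They are all inside or all outside, and we call the site *inner* or *outer* accordingly. An inner site cannot be adjacent to an outer one.

The number $w$ of inner sites satisfies $w\le2\Delta^2/b^2\le g^2/2$. A grid row or column that meets an inner site either contains a bad site or is entirely inner. There are two cases.

- If no row or column is entirely inner, the inner sites occupy at most $z$ rows and $z$ columns. So $w\le z^2$.
- If some row is entirely inner, every column meets an inner site. At most $g/2$ columns are entirely inner, so $z\ge g/2$ and $w\le2z^2$. The case of a column is symmetric.

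Combining $w\le2z^2$ with $w\le2\Delta^2/b^2$ gives $w\le2z\Delta/b$. Every marked inside pixel lies in an inner site, in a bad site or in $Z$. Therefore
$$s\le b^2w+b^2z+|Z|\le(4\Delta/b+3)|Z|\le\frac{14\Delta}{b}\big(\mathrm{in}(T)+\mathrm{out}(T)\big).$$
Summing over a $\Delta$-fine partition gives the following.

**Lemma 12 (Convolution: Boundary Reuses).** In every run of an exact program, and for every integer $\Delta$ with $\max(2,b)\le\Delta\le gb/2$,
$$\Delta\,x(\Delta)\ge b(gb)^2/28=\Omega(n^2k).$$

This range contains $\Omega(\log(n/k))$ powers of two. Lemmas 2 and 10 now give the second result.

**Theorem 2 (Optimal DMC of Convolution).** For $2\le k\le n/3$, the optimum over all exact programs is $\Theta(n^2k\log(n/k))$.

### 3.4 Discussion

***FFT for Convolution.*** Ding et al. estimate whole-image FFT convolution by a lower bound of order $n^{2.5}\sqrt{\log n}$. Theorem 2 shows that no program attains this cost for large kernels, since the optimum at $k=\lfloor n/3\rfloor$ is $\Theta(n^3)$. Fourier transforms on kernel-sized tiles achieve the optimal order throughout the range of the theorem. Which method is best for a small fixed kernel depends on constants that we have not determined.

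***Other Replacement Policies.*** Under LRU, weights that will never be read again still lengthen other reuses. For short contexts, a better policy can save at most the logarithm.

Return to the transformer notation. Let $l\le cd$, and take a cache of $M\le cld$ cells, where $c>0$ is a small constant. Then $r=l$ and $N\le C'nd^2$ for a constant $C'$. Put
$$\Delta=\max(2,\,l,\,\lceil16C'M/l\rceil)\le d/4.$$
The partition of Section 3.1 with $\theta=0$ has at most $2N/\Delta^2$ intervals after the first. Of the reuses entering an interval, at most $M$ have their cell in the cache when it starts. Each of the others requires a load. By Lemma 7, the number of these loads is at least
$$\frac{nld^2}{4\Delta}-\frac{2C'nd^2M}{\Delta^2}\ge\frac{nld^2}{8\Delta}.$$
At $M=l^2$, each such miss of a stack algorithm costs more than $l$.

**Corollary 3 (Any Replacement Policy).** For $l\le cd$ and $M\le cld$, every exact transformer program has a run with $\Omega(nd^2\min(1,l^2/M))$ misses besides its cold misses, under any replacement policy. Under any stack algorithm, its DMC is $\Omega(nld^2)$.

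***Cold Misses.*** Ding et al. also propose a separate charge of $m^{3/2}$ for first loading $m$ data. Their forward-pass theorem omits it, and so does ours. It would add $O((nd^2+ld)^{3/2})$ to our program, and this term would dominate when $l\le d$. Our lower bounds remain valid under any nonnegative charge for first accesses.

***A Conjecture.*** For $l\gg d$, our bound for unrestricted exact programs is only $\Omega(nd^3)$. We conjecture that the score assumption in part 3 of Theorem 1 can be removed, but we have not proved this.

## 4 Related Work

Smith, Goldfarb and Ding [2] derived the DMC of six matrix multiplication programs, including Strassen's algorithm with buffer reuse. The closest work is DMC4ML [1], whose transformer and convolution costs we improve. AutoLALA [12] derives DMC formulas automatically for affine loop nests. Each of these analyzes given programs.

Dividing an execution into intervals goes back to Hong and Kung [3]. Aggarwal, Alpern, Chandra and Snir [11] studied memories whose access cost grows with the address, and summed bounds over memory sizes. Our matrix recursions are the cache-oblivious ones of Frigo et al. [6], and our convolution tiles are the standard overlap-save method. For a product with a weight matrix, the classical I/O bound $ld^2/\sqrt M$ falls below the $d^2$ first accesses once $M>l^2$. The logarithm in Theorem 1 comes from the scales between $l^2$ and $d^2$, where that bound says nothing about reuse.

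FlashAttention [7] evaluates attention block by block. Bentley et al. [8] give the cache-oblivious recursion on queries and keys that we use, with different leaves. Saha and Ye [9] proved I/O lower bounds for a single head whose scores are computed, allowing fast matrix multiplication. Lemma 9 follows their strategy, and Lemma 8 extends it to heads and layers that share their tokens. Saha, Xu, Ye and Yu [13] bound the number of operations needed by multi-layer transformers.

The mixed-Hessian bound is due to Abelson [4], and Blanc et al. [14] give a recent treatment. Lemma 6 supplies the rank estimate needed to apply it to any small set of transformer inputs. Lemma 2 is related to Mitchison and Durbin's study of grid numberings under concave costs [15].

For convolution, communication bounds are known for the direct loop nest [16] and for nested bilinear algorithms [17]. Andersson and Yehudayoff [18] use ranks of Toeplitz submatrices to bound the space of online convolution. The factor two in Lemma 11 parallels the comparison of commutative and noncommutative rank in [19].

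## 5 Summary

Among exact programs in our real-number model, the transformer forward pass has optimal DMC $\Theta(nld^2\log(2+d/l))$ when $l=O(d)$. For longer contexts, the optimum among programs that form the scores is $\Theta(nl^2d)$. Convolution with $2\le k\le n/3$ has optimal DMC $\Theta(n^2k\log(n/k))$. Both logarithms arise because derivative ranks force the same order of data movement at each scale of the execution.

## References

[1] C. Ding, C. Kanan, D. McKellips, T. Ozawa, A. Shahmirza, W. Smith. DMC4ML: Data movement complexity for machine learning. arXiv:2312.14441.

[2] W. Smith, A. Goldfarb, C. Ding. Beyond time complexity: Data movement complexity analysis for matrix multiplication. ICS 2022.

[3] J.-W. Hong, H. T. Kung. I/O complexity: The red-blue pebble game. STOC 1981.

[4] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

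[5] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[6] M. Frigo, C. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.

[7] T. Dao, D. Fu, S. Ermon, A. Rudra, C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. NeurIPS 2022.

[8] R. Bentley et al. Locality, parallelism, and sparsity in exact self-attention on multicores. arXiv:2612.47712.

[9] B. Saha, C. Ye. The I/O complexity of attention, or how optimal is Flash Attention? arXiv:2402.07443.

[10] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[11] A. Aggarwal, B. Alpern, A. Chandra, M. Snir. A model for hierarchical memory. STOC 1987.

[12] Y. Zhu, Y. Pan, Y. Wu, C. Ding. AutoLALA: Automatic loop algebraic locality analysis for AI and HPC kernels. arXiv:2604.05066.

[13] B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.

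[14] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.

[15] G. Mitchison, R. Durbin. Optimal numberings of an $N\times N$ array. *SIAM J. Algebraic Discrete Methods* 7, 1986.

[16] J. Demmel, G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[17] C. Ju, Y. Zhang, E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834.

[18] J. D. Andersson, A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181.

[19] M. Fortin, C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.* 52, 2004.
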